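\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\GTE}{\mathrm{GTE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\bb}{\bar\beta}
\newcommand{\Qt}{Q_{\mathrm{treatment}}}
\newcommand{\Qc}{Q_{\mathrm{control}}}

\title{Sharp Bounds on the Global Treatment Effect\\ from Two-Sided Marketplace Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-sided randomization (TSR) was introduced to handle interference in marketplace experiments, but guarantees for its estimators of the global treatment effect (GTE) rely on logit choice, together with extreme market imbalance or a small effect in a homogeneous market. We determine what TSR reveals about the GTE in any finite market where customers book in sequence, with arbitrary preferences and any treatment that lowers no utility. The four cells of the experiment measure a direct effect $T$ and two displacement effects $A$ and $B$. We prove two main results: (i) the GTE lies in $[T-A-B,\,T]$, up to an explicit correction that vanishes with the two control fractions, and these bounds give a finite-sample confidence interval; and (ii) no design that assigns treatment and observes bookings, even an adaptive one, can guarantee a narrower interval when baseline bookings are large. We then answer the question of Chawla and Syrgkanis of which combination of the four cells is least biased in the mean field model, in the worst case over heterogeneous markets with small effects. With equal allocation, the Diagonal estimator is exactly minimax for monotone treatments, and their Double Diagonal estimator is exactly minimax for uniform lifts when inventory is sufficiently congested.
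\end{abstract}

\section{Introduction}

A platform that tests a discount or a better checkout page wants to know how many bookings it would gain by launching the change to everyone. An experiment does not show this number directly, because a treated booking can take a customer away from one listing and a listing away from another customer. Two-sided randomization \citep{johari2022,bajari2023} assigns both customers and listings to cohorts and applies the change only when both are treated. It produces four booking counts, and the differences among them carry information about competition.

How much information has remained unclear. \citet{johari2022} give TSR estimators that become unbiased when either side of a mean field logit market is very scarce. \citet{chawla2026} ask which linear combination of the four counts is least biased in general. They propose the Double Diagonal (DD) estimator and prove that, for small effects in a balanced market with one customer type and one listing type, DD lies below the GTE while the naive TSR estimator lies above it.

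Their result suggests a broader question. Can a single experiment trap the GTE between two observable quantities in \emph{every} market, and how tight can such bounds be?

\paragraph{Our Contributions.} Let $\alpha$ and $\beta$ be the probabilities of treating a customer and a listing. Let $T$, $A$ and $B$ be the expectations of the three contrasts defined in~\eqref{eq:contrasts}. Our only assumption on the treatment is that it lowers no utility.
\begin{enumerate}
\item \textbf{Bounds without a choice model.} In every finite sequential market, at every market balance and effect size,
\[
\alpha\beta\,T-A-B\;\le\;\GTE\;\le\;T .
\]
\item \textbf{Finite-sample inference.} With $n$ customers and $m$ listings, widening the estimated bounds by $O(\sqrt{n+m})$ gives a valid confidence interval. This holds although one assignment can change every later booking.
\item \textbf{Optimality among designs.} No way of assigning treatment can guarantee an interval narrower than $[T-A-B,T]$ when baseline bookings are large. TSR with a small control group on each side attains this limit. One-sided experiments cannot in general determine even the sign of the GTE.
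\item \textbf{Minimax estimators.} In the mean field model with any number of types, we find the exact range of first-order effects compatible with the data. This identifies the minimax estimator and shows when it is DD.
\end{enumerate}

\paragraph{Organization.} After the related work, Sections~\ref{sec:model} and~\ref{sec:tsr} set up the market and the experiment, and Section~\ref{sec:bounds} introduces the bounds. The main theorems are in Section~\ref{sec:theory} and their mean field consequences are in Section~\ref{sec:mf}. The appendix contains the remaining proofs.

\section{Related Work}

\citet{chawla2026} is the closest work and our starting point. We take from it the question of the best combination of cells and the observation that TSR estimators can err in opposite directions. It builds on the mean field model of \citet{johari2022}. Our finite model is the first-come, first-served market of \citet{murthy2026}, who bound the bias and variance of one-sided experiments as the market becomes imbalanced. \citet{li2022} study one-sided designs in a static market. \citet{johari2024} show that customer randomization overstates the effect of a sign-consistent treatment when listings are homogeneous. We know of no earlier upper and lower bounds on the GTE from TSR that hold for arbitrary preferences in balanced markets.

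\citet{bajari2023} and \citet{masoero2026} study multiple randomization designs under \emph{local interference}, where the outcome of a pair depends only on assignments in its own row and column. \citet{sudijono2026} and \citet{tian2026} develop inference further under that assumption. Up to normalization, $T$, $-\beta A$ and $-\alpha B$ are the direct and spillover contrasts of this literature. Local interference fails when customers compete for inventory, and our contribution is to relate these contrasts to the GTE without it.

Other methods reduce bias by using more information, such as shadow prices \citep{bright2025}, observed Markov states \citep{farias2022} or randomized price perturbations \citep{munro2025}. Our impossibility result does not cover these. \citet{manski2013} and \citet{choi2017} obtain bounds under interference by assuming that outcomes are monotone in assignments. Here only utilities are monotone, and a treatment can reduce total bookings.

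Several of our tools are classical. Lemma~\ref{lem:compare} is the comparison of greedy matchings used in online matching \citep{kvv1990,birnbaum2008}. Identity~\eqref{eq:iso} is the discrete Skorohod isometry \citep{privault2008}. The symmetric form~\eqref{eq:steady} of the logit steady state also arises in large matching markets \citep{menzel2015}.

\section{The Market Model}\label{sec:model}

\subsection{Model Primitives}

There are $m$ listings, each of which can be booked once, and $n$ customers, who arrive in the order $1,\dots,n$. Customer $i$ has utility $U_{ij}(w)$ for listing $j$ when that pair receives treatment $w\in\{0,1\}$. The outside option is denoted by $0$. It is always available and has utility zero. We assume that no customer is ever indifferent between two options. Tie-breaking by a fixed ranking reduces to this case by a small perturbation.

\begin{assumption}[Monotone Treatment]\label{ass:mono}
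$U_{ij}(1)\ge U_{ij}(0)$ for all $i$ and $j$.
\end{assumption}

The utilities are otherwise arbitrary and unknown. A negative utility can represent a listing that the customer does not consider, that has not yet been posted, or that has expired.

\subsection{Platform Dynamics}

Given an assignment $W\in\{0,1\}^{n\times m}$, each customer in turn takes the available option that maximizes $U_{ij}(W_{ij})$. We call the result a \emph{run}. We write $S_i$ for the set of listings available to customer $i$ and $J_i$ for her choice. Two runs have a \emph{reversal} at $i$ if her two choices differ although both are available in both runs.

\begin{lemma}[Comparing Runs]\label{lem:compare}
(i) The numbers of bookings in two runs of the same market differ by at most the number of reversals. (ii) Suppose two runs satisfy $S_i'\subseteq S_i$ and use the same utilities from customer $i$ on. Then $S_t'\subseteq S_t$ for all $t\ge i$, and $|S_t\setminus S_t'|$ is nonincreasing in $t$.
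\end{lemma}

\begin{proof}
(i) The quantity $|S_i\setminus S_i'|$ starts at zero and grows by at most one per step. It grows only if $J_i'\in S_i$, $J_i\ne J_i'$ and $J_i\in S_i'\cup\{0\}$, which is a reversal. The same holds with the runs exchanged. (ii) If $J_t\in S_t'\cup\{0\}$, the two choices agree. Otherwise $J_t$ leaves $S_t\setminus S_t'$ and at most one listing, $J_t'$, enters it.
\end{proof}

\subsection{Global Treatment Effect}

\begin{definition}[Global Treatment Effect]
Let $\Qt$ and $\Qc$ be the numbers of bookings when $W\equiv1$ and $W\equiv0$. Then $\GTE=\Qt-\Qc$.
\end{definition}

A \emph{random market} is a probability distribution over markets. Its GTE and its expected booking counts are averages over that distribution.

\section{Two-Sided Randomized Experiments}\label{sec:tsr}

Fix $\alpha,\beta\in(0,1)$ and write $\ab=1-\alpha$ and $\bb=1-\beta$. The platform draws independent \emph{labels} $d_i\sim\mathrm{Bernoulli}(\alpha)$ and $z_j\sim\mathrm{Bernoulli}(\beta)$, and sets $W_{ij}=d_iz_j$. Let $Q_{dz}$ count the bookings by customers with label $d$ of listings with label $z$. The normalized cells are
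\[
\bar Q_{dz}=\frac{Q_{dz}}{\Pr(d_i=d)\Pr(z_j=z)} .
\]

\section{The Displacement Bounds}\label{sec:bounds}

Define the \emph{direct effect}, the \emph{customer displacement} and the \emph{listing displacement} by
\begin{equation}\label{eq:contrasts}
\hat T=\bar Q_{11}-\bar Q_{10}-\bar Q_{01}+\bar Q_{00},\qquad
\hat A=\frac{\bar Q_{00}-\bar Q_{10}}{\beta},\qquad
\hat B=\frac{\bar Q_{00}-\bar Q_{01}}{\alpha}.
\end{equation}
Every linear combination of the cells that has mean zero for a null treatment is a combination of these three. In particular,
\begin{equation}\label{eq:dd}
\begin{aligned}
\widehat{\GTE}_{\mathrm{DD}}&=\frac{Q_{11}+Q_{01}}{\beta}-\frac{Q_{10}+Q_{00}}{\bb}=\alpha(\hat T-\hat B),\\
\widehat{\GTE}_{\mathrm{Diag}}&=\bar Q_{11}-\bar Q_{00}=\hat T-\beta\hat A-\alpha\hat B .
\end{aligned}
\end{equation}

To see what the contrasts measure, suppose the treatment creates one new booking. This contributes one to the direct effect. The customer may give up another listing, and the listing may be lost to another customer. These losses fall on treated participants, so the experiment records them as displacement. Each loss may then be recovered, because someone else books the abandoned listing or the displaced customer finds a substitute. The labels of these further participants are unrelated to the original booking. Recoveries therefore raise all four cells equally and look like baseline demand.

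This suggests that the GTE lies between $T-A-B$ (no recovery) and $T$ (full recovery). The picture ignores collisions between chains of displacement, and the lower bound needs a correction for them. We use
\begin{equation}\label{eq:L}
\hat L=\alpha\beta\,\hat T-(1-\alpha\bb)\hat A-\alpha\hat B
=\hat T-\hat A-\hat B-\alpha\bb(\hat T-\hat A)-\ab(\hat T-\hat B).
\end{equation}
We write $T,A,B,L$ for the expectations of $\hat T,\hat A,\hat B,\hat L$ over the labels.

\section{Theoretical Analysis}\label{sec:theory}

\begin{theorem}[Main Result]\label{thm:main}
Under Assumption~\ref{ass:mono}, the following hold for every market and all $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item[(i)] \textbf{Bounds:} We have $0\le A\le T$, $0\le B\le T$ and
\[
T-A-B-(1-\alpha\beta)T\;\le\;L\;\le\;\GTE\;\le\;T.
\]
\item[(ii)] \textbf{Inference:} Let $\omega=\alpha\ab\beta\bb$ and $\sigma=3\sqrt{n+m}/\omega$. Then $\E(\hat L-\GTE)_+^2\le\sigma^2$ and $\E(\GTE-\hat T)_+^2\le\sigma^2$. Hence, with probability at least $1-\delta$,
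\[
\hat L-\sigma\sqrt{2/\delta}\;\le\;\GTE\;\le\;\hat T+\sigma\sqrt{2/\delta}.
\]
\item[(iii)] \textbf{Sharpness:} Suppose $\E\bar Q_{00}\ge2(A+B)$. Then every number in $[T-A-B,T]$ is the GTE of a random market, possibly of a different size, that satisfies Assumption~\ref{ass:mono} and has the same four expected cells.
\end{enumerate}
\end{theorem}

The condition in (iii) says that displacement is at most half of the normalized control volume. Under it, the largest GTE compatible with the expected cells is exactly $T$, and the smallest is within $(1-\alpha\beta)T$ of $T-A-B$.

Some correction to $T-A-B$ is necessary. Take one customer and many listings, all acceptable only under treatment. Then $A=B=0$ and $\GTE=1$, while $T$ approaches $1/\beta$. With one listing and many customers, $T$ approaches $1/\alpha$.

\subsection{Revealing the Labels One at a Time}\label{sec:reveal}

We analyze the experiment by revealing each label only when it is needed. A listing is \emph{fresh} until its label is revealed, and \emph{marked} if it is available but no longer fresh.

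The \emph{default} $h_i$ of customer $i$ is the maximizer of $U_{ij}(0)$ over $S_i\cup\{0\}$. Her \emph{shortlist} consists of the fresh listings with $U_{ij}(1)\ge U_{ih_i}(0)$, in decreasing order of $U_{ij}(1)$. It contains $h_i$ if $h_i$ is fresh. Let $k_i$ be the number of its entries other than $h_i$. When she arrives we reveal $d_i$.
\begin{itemize}
\item If $d_i=0$, she takes $h_i$. If it is fresh, we reveal its label.
\item If $d_i=1$, we reveal labels down the shortlist until we find a treated listing, which she books. If there is none, she takes $h_i$.
\end{itemize}
A listing revealed to be treated is booked at once, so every marked listing has label $0$. By Assumption~\ref{ass:mono}, the procedure therefore reproduces the experimental run. Fresh listings are always available, and a control listing can be booked only as a default.

Let $\F_i$ be the information revealed before customer $i$ arrives. Given $\F_i$, the label $d_i$ and the labels of the fresh listings are independent with their original distributions. Let $\bar Q_{dz,i}$, $T_i$, $A_i$ and $L_i$ be the conditional expectations, given $\F_i$, of her contributions to $\bar Q_{dz}$, $\hat T$, $\hat A$ and $\hat L$. Put
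\[
g_i=\frac{1-\bb^{k_i}}{\beta}=\sum_{r=0}^{k_i-1}\bb^{\,r} .
\]
A shortlist of length $k$ contains no treated listing with probability $\bb^k$, which gives Table~\ref{tab:step}.

\begin{table}[ht]
\centering
\caption{Conditional expected contributions of customer $i$.}\label{tab:step}
\begin{tabular}{lccccccc}
\toprule
Default $h_i$ & $\bar Q_{00,i}$ & $\bar Q_{01,i}$ & $\bar Q_{10,i}$ & $\bar Q_{11,i}$ & $T_i$ & $A_i$ & $L_i+\bar Q_{00,i}$\\
\midrule
outside & $0$ & $0$ & $0$ & $g_i$ & $g_i$ & $0$ & $\alpha\beta g_i$\\
fresh & $1$ & $1$ & $1-\beta g_i$ & $1+\bb g_i$ & $g_i$ & $g_i$ & $1-\ab g_i$\\
marked & $1/\bb$ & $0$ & $(1-\beta g_i)/\bb$ & $g_i$ & $g_i/\bb$ & $g_i/\bb$ & $-\ab g_i/\bb$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparing the Experiment with the Global Runs}

The next three lemmas connect the experiment to the two runs that are never observed. Their inequalities for $\GTE$, $\Qt$ and $\Qc$ hold for every realization of the labels. The proofs are in Appendices~\ref{app:upper}--\ref{app:var}.

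\begin{lemma}[Upper Bound on the Effect]\label{lem:upper}
Let $M_i$ be the number of listings whose labels are revealed at step $i$ and that customer $i$ does not book. Let
\[
X_i=\one\{J_i\ne h_i\}+M_i+\one\{d_i=0,\ k_i\ge1\}.
\]
Then $\GTE\le\sum_iX_i$. Moreover, $\E[X_i\mid\F_i]\le T_i$ and $\E X_i^2\le2/\beta^2$.
\end{lemma}

\begin{lemma}[Lower Bound on Global Treatment]\label{lem:treat}
Let $I_i$ indicate that the shortlist of customer $i$ is nonempty and that the label of its first entry is revealed at step $i$. Then $\Qt\ge\sum_iI_i$ and $\E[I_i\mid\F_i]\ge L_i+\bar Q_{00,i}$.
\end{lemma}

\begin{lemma}[Upper Bound on Global Control]\label{lem:control}
There is a random variable $Z$ with $\E Z=0$ and $\E Z^2\le9m/(\ab\bb)$ such that $\Qc\le\sum_i\bar Q_{00,i}+Z$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Let $\hat T_i$ and $\hat L_i$ be the contributions of customer $i$ to $\hat T$ and $\hat L$. The three lemmas give
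\begin{align}
\GTE-\hat T&\le\sum_i\bigl(X_i-\E[X_i\mid\F_i]\bigr)-\sum_i(\hat T_i-T_i),\label{eq:up}\\
\hat L-\GTE&\le\sum_i(\hat L_i-L_i)-\sum_i\bigl(I_i-\E[I_i\mid\F_i]\bigr)+Z.\label{eq:low}
\end{align}
Both right sides have mean zero, so $L\le\GTE\le T$. Table~\ref{tab:step} gives $0\le A\le T$ and $B\ge0$, and hence $L\ge\alpha\beta T-A-B$. By~\eqref{eq:dd},
\[
\alpha(T-B)=\sum_j\bigl[\Pr(j\text{ is booked}\mid z_j=1)-\Pr(j\text{ is booked}\mid z_j=0)\bigr].
\]
If $j$ is unbooked when $z_j=1$, then setting $z_j=0$ changes no choice. Each term is thus nonnegative, and $B\le T$.

The four sums in~\eqref{eq:up} and~\eqref{eq:low} are martingales. The coefficients in~\eqref{eq:contrasts} and~\eqref{eq:L} give $|\hat T_i|\le1/\omega$ and $|\hat L_i|\le2/\omega$. The two right sides therefore have $L^2$ norms at most
\[
\frac{\sqrt{2n}}{\beta}+\frac{\sqrt n}{\omega}
\qquad\text{and}\qquad
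\frac{2\sqrt n}{\omega}+\frac{\sqrt n}{2}+3\sqrt{\frac m\omega}.
\]
Since $\omega\le\min\{1/16,\beta/4\}$, both are at most $\sigma$. Markov's inequality gives the confidence interval.
\end{proof}

\subsection{Sharpness and Optimality Among Designs}\label{sec:sharp}

Take nonnegative integers $T,A,B,C,\Lambda$ with $A,B\le T$ and $C\le A+B$. The \emph{block market} with these parameters has $T$ early customers, followed by late customers whose utilities do not depend on treatment.
\begin{itemize}
\item Each early customer has her own \emph{target} listing, which is her first choice under treatment and unacceptable under control. The first $A$ early customers also have their own \emph{fallback} listing, which is always acceptable.
\item Each of the first $B$ targets is the first choice of one late customer.
\item Of these $A+B$ possible displacements, $C$ are recovered. For a fallback, we add a late customer who accepts only that listing. For a late customer who wants a target, we add a private second choice.
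\item A further $\Lambda$ late customers each accept one private listing.
\end{itemize}
All other pairs are unacceptable. An early customer books her target exactly when both are treated. Therefore
\begin{equation}\label{eq:block}
\E\bar Q_{dz}=dz\,T+(1-\beta d)A+(1-\alpha z)B+\alpha\beta C+\Lambda,
\qquad \GTE=T-A-B+C.
\end{equation}
So the parameters $T,A,B$ are the expected contrasts, whatever the allocation.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The constraints on $(T,A,B,C,\Lambda)$ define a rational polyhedral cone, and every point of such a cone is a convex combination of its integer points. Mixtures of block markets therefore realize~\eqref{eq:block} for all real parameters in the cone. Choose $C\in[0,A+B]$ to obtain the desired GTE, and set $\Lambda=\E\bar Q_{00}-A-B-\alpha\beta C\ge0$.
\end{proof}

Equation~\eqref{eq:block} also shows why both sides must be randomized. Customer randomization has $\beta=z=1$. Raising $T$, $A$ and $B$ by $s$ and lowering $\Lambda$ by $(1+\ab)s$ leaves its two expected cells unchanged, but lowers the GTE by $s$. With enough baseline bookings, any positive estimate is compatible with a negative GTE. Listing randomization has the same defect.

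One might hope to detect $C$ with more cohorts, pair-level randomization or switchbacks. Call a \emph{design} any rule that chooses the row $W_{i\cdot}$ from a random seed and the choices of the earlier customers. The \emph{data} consist of the seed, the assignment and every customer's choice.

\begin{theorem}[No Design Does Better]\label{thm:opt}
Fix integers $0\le A,B\le T$ and $H\ge1$, and let $n=m=T+A+B+H$. There are two distributions over markets of this size, all satisfying Assumption~\ref{ass:mono} and having expected contrasts $(T,A,B)$, such that:
\begin{enumerate}
\item[(i)] the GTE is always $T-A-B$ under the first and always $T$ under the second;
\item[(ii)] under every design, the two laws of the data are within total variation distance $(A+B)/H$.
\end{enumerate}
Consequently, under either distribution, any interval that has coverage $1-\delta$ in all markets satisfying Assumption~\ref{ass:mono} contains the whole of $[T-A-B,T]$ with probability at least $1-2\delta-(A+B)/H$.
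\end{theorem}

The proof is in Appendix~\ref{app:opt}. TSR attains this limit. Take $\ab=\bb=n^{-1/6}$, so that $\sigma$ and $(1-\alpha\beta)T$ are both $O(n^{5/6})$. In \emph{every} market with $n=m$, the interval of Theorem~\ref{thm:main}(ii) is then valid, and for fixed $\delta$ its expected endpoints are within $O(n^{5/6})$ of $T-A-B$ and $T$. The excess width per customer tends to zero.

\section{Minimax Estimators in the Mean Field Model}\label{sec:mf}

We now turn to the model of \citet{johari2022} and \citet{chawla2026}, in which listings are reusable. In this section $i$ and $j$ index finitely many types. Customers of type $i$ arrive at rate $\lambda_i>0$ and have outside option $\epsilon_i>0$. Listings of type $j$ have mass $\rho_j>0$ and return from a booking at rate $\tau_j>0$. With propensities $P_{ij}\ge0$, the available masses evolve as
\begin{equation}\label{eq:ode}
\frac{ds_j}{dt}=\tau_j(\rho_j-s_j)-\sum_i\lambda_i\frac{P_{ij}s_j}{\epsilon_i+\sum_kP_{ik}s_k}.
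\end{equation}
Treatment replaces $P$ by $\tilde P$, and TSR splits each type according to its label. The cells, the contrasts and the GTE now refer to steady-state booking rates.

\subsection{Bounds at Every Effect Size}

\begin{theorem}[Mean Field Bounds]\label{thm:mf}
If $\tilde P\ge P$ entrywise, then $L\le\GTE\le T$. If also $\tilde P\le\Gamma P$ for some $\Gamma\ge1$, then
\[
\GTE\ge T-A-B-(\Gamma^2-1)(\bb A+\ab B).
\]
\end{theorem}

The proof is in Appendix~\ref{app:mf}. For a modest lift in a logit market, an ordinary equal allocation thus already gives nearly the interval $[T-A-B,T]$.

\subsection{The Least Biased Estimator}

Let $\tilde P_{ij}=(1+\varepsilon\theta_{ij})P_{ij}$ with $\theta\ge0$. A \emph{uniform lift}, the treatment analyzed by \citet{chawla2026}, has $\theta\equiv1$. Let $\dot T,\dot A,\dot B,\dot G$ be the derivatives of $T,A,B,\GTE$ at $\varepsilon=0$.

\begin{theorem}[Exact Range of Small Effects]\label{thm:range}
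Fix a control booking rate $Q>0$ and numbers $0<\dot A,\dot B<\dot T$. Over all mean field markets and treatments with these values, the closure of the set of possible $\dot G$ is as follows.
\begin{enumerate}
\item[(i)] \textbf{Monotone treatments:} $[\dot T-\dot A-\dot B,\ \dot T]$.
\item[(ii)] \textbf{Uniform lifts} (for which $\dot T=Q$)\textbf{:} $\bigl[\max\{0,\dot T-\dot A-\dot B\},\ \dot T-\max\{\dot A,\dot B\}\bigr]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:range}. A linear combination of the contrasts takes the same first-order value in all of these markets. Its worst absolute first-order bias is smallest exactly when that value is the midpoint of the interval, in which case we call it \emph{minimax}. Combining this with~\eqref{eq:dd} gives the following.

\begin{corollary}[Minimax Estimators]
(i) For monotone treatments, $\hat T-(\hat A+\hat B)/2$ is the unique linear estimator that is minimax for all $(\dot T,\dot A,\dot B)$. Its worst first-order bias is $(\dot A+\dot B)/2$. When $\alpha=\beta=1/2$, it is the Diagonal estimator.

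(ii) For uniform lifts and $\alpha=1/2$, DD is minimax whenever $\dot B\ge\max\{\dot A,\dot T-\dot A\}$.
\end{corollary}

For a uniform lift, $\dot A/\dot T$ and $\dot B/\dot T$ are the booking-weighted averages of the conversion rate and the occupancy rate. So DD is minimax when average occupancy is at least average conversion and the two sum to at least one. Contrasts of this kind arise in the balanced one-type market of \citet{chawla2026} whenever the outside option is at most $1/2$. At $1/2$ we have $(\dot T,\dot A,\dot B)=(\frac12,\frac14,\frac14)$. The true effect in that market is $\frac16$, heterogeneous markets with the same contrasts have effects throughout $(0,\frac14)$, and DD reports $\frac18$.

\subsection{Limitations}

Assumption~\ref{ass:mono} excludes treatments that help some pairs and hurt others, such as many ranking changes. The finite results require an independent label for each bookable unit, and reusable listings with persistent labels are covered only in the mean field model. The margin $\sigma$ is conservative. For a fixed allocation and an arbitrary effect size, we locate the smallest compatible GTE only to within $(1-\alpha\beta)T$. Finally, Theorem~\ref{thm:opt} does not cover methods that use covariates, assume stationary demand, or change which listings a customer can see.

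\section{Conclusion}

A two-sided experiment measures the bookings that a monotone treatment creates and the bookings that it directly displaces. These quantities bound the global effect from both sides for arbitrary preferences, with a finite-sample guarantee. What remains unknown is how many displaced bookings the market recovers, and in the worst case no assignment of treatment can reveal it. The Diagonal and Double Diagonal estimators are each, in the appropriate setting, the midpoint of the resulting range.

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Let $J_i^0$ and $J_i^1$ be the choices of customer $i$ under global control and global treatment. By Lemma~\ref{lem:compare}(i), the GTE is at most the number of reversals between the experiment and global control, plus the number between the experiment and global treatment.

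At a reversal with global control, $J_i^0$ is available in the experiment and $U_{iJ_i^0}(0)>U_{iJ_i}(0)$. Hence $J_i\ne h_i$.

At a reversal with global treatment,
\[
U_{iJ_i^1}(1)>U_{iJ_i}(1)\ge U_{ih_i}(0)\ge0 .
\]
So $J_i^1$ is a listing in $S_i$, and it is either marked already or on the shortlist. Suppose it is on the shortlist. If $d_i=0$, then $h_i=J_i\ne J_i^1$, so $k_i\ge1$. If $d_i=1$, then either the shortlist is exhausted or $J_i^1$ precedes the entry that she books, so $J_i^1$ becomes marked. The listings $J_i^1$ are distinct, and exactly $\sum_iM_i$ listings are ever marked. These reversals therefore number at most $\sum_i(M_i+\one\{d_i=0,k_i\ge1\})$. This proves $\GTE\le\sum_iX_i$.

Now condition on $\F_i$. If $d_i=0$, then $X_i=\one\{k_i\ge1\}\le g_i$. Suppose $d_i=1$. The event $J_i\ne h_i$ requires one of $k_i$ fresh listings to be treated, so it has probability at most $\beta g_i$. Also $M_i\le k_i$, and $M_i\ge r$ requires the first $r$ entries to be control listings. Hence $M_i$ has mean at most $\sum_{r=1}^{k_i}\bb^{\,r}=\bb g_i$. In total, $\E[X_i\mid\F_i]\le g_i\le T_i$.

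Finally, $X_i$ is at most the larger of one and the number of listing labels revealed at step $i$. This is dominated by a geometric variable with success probability $\beta$, whose second moment is at most $2/\beta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:treat}}

For each $i$ with $I_i=1$, let $\ell_i$ be the first entry of her shortlist. These listings are distinct, and $U_{i\ell_i}(1)>0$. We assign $i$ to a booking of the global treatment run. If $\ell_i$ is available to her in that run, she books a listing at least as good, and we assign her to her own booking. Otherwise we assign her to the earlier booking of $\ell_i$.

A booking $(i',j)$ can receive two customers only if they are $i'$ and some $i>i'$ with $\ell_i=j$. In that case $j$ is fresh when $i$ arrives, so it was fresh when $i'$ arrived. Since $U_{i'j}(1)\ge U_{i'\ell_{i'}}(1)$, it follows that $j=\ell_{i'}$. Its label was then revealed at step $i'$, a contradiction. The assignment is thus injective, and $\sum_iI_i\le\Qt$.

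The probability $\E[I_i\mid\F_i]$ is at least $\alpha$ when the shortlist is nonempty. It equals one when $h_i$ is fresh and $k_i=0$. Since $\beta g_i\le\one\{k_i\ge1\}\le g_i$, it is at least the entry in the last column of Table~\ref{tab:step} in each row. \qed

\subsection{Proof of Lemma~\ref{lem:control}: The Inequality}

Let $V_j$ indicate that $j$ is some customer's default in the run obtained from the experiment by setting $z_j=0$. Let $R_j$ indicate that, in the experiment, $j$ is some customer's default while it is still fresh. The procedure does not depend on $z_j$ until that label is revealed. Hence neither indicator depends on $z_j$, and $R_j\le V_j$. Define
\[
G_j=V_j-R_j,\qquad Z=\frac1{\bb}\sum_j(z_j-\beta)G_j .
\]
Then $\E Z=0$.

Consider a booking $(i,j)$ of the global control run. If $U_{ih_i}(0)\ge U_{ij}(0)$, assign it to customer $i$. If not, but $j=h_{i'}$ for some $i'<i$, assign it to one such $i'$. Otherwise leave it unassigned.

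Every customer who receives a booking has a listing as her default. If some $i'$ received two, they would be her own booking $(i',j')$ and a later booking of $h_{i'}$. Then $h_{i'}$ would be available to $i'$ under global control and better for her than $j'$, which is impossible. So at most $\#\{i:h_i\ne0\}$ bookings are assigned.

Let $(i,j)$ be unassigned. Then $j\notin S_i$, and $j$ was booked in the experiment without ever being a default. Hence $z_j=1$ and $R_j=0$. We claim that $V_j=1$. If not, then in the run with $z_j=0$ the listing $j$ is never a default and so is never booked. That run makes the same choices as the run with $j$ deleted. By Lemma~\ref{lem:compare}(ii), every other listing available to $i$ in it belongs to $S_i$. Since $U_{ij}(0)>U_{ih_i}(0)$, her default in that run is $j$, a contradiction. Thus $z_jG_j=1$, and
\[
\Qc\le\#\{i:h_i\ne0\}+\sum_jz_jG_j .
\]
On the other hand, if $z_j=0$ and $G_j=1$, then $j$ is some customer's default while marked. Table~\ref{tab:step} gives
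\[
\sum_i\bar Q_{00,i}\ge\#\{i:h_i\ne0\}+\frac{\beta}{\bb}\sum_j(1-z_j)G_j .
\]
Subtracting the two inequalities yields $\Qc-\sum_i\bar Q_{00,i}\le Z$. \qed

\subsection{Proof of Lemma~\ref{lem:control}: The Variance}\label{app:var}

Reveal the listing labels in the order of Section~\ref{sec:reveal}, and reveal any remaining ones at the end. Each $R_j$ is determined before $z_j$ is revealed. So $\sum_j(z_j-\beta)R_j$ is a martingale sum, with second moment at most $\beta\bb m$.

For $V_j$, let $\partial_lV_j$ be its value at $z_l=1$ minus its value at $z_l=0$. Since $V_j$ does not depend on $z_j$, integrating each cross term over $z_j$ and $z_l$ gives
\begin{equation}\label{eq:iso}
\E\Bigl(\sum_j(z_j-\beta)V_j\Bigr)^2=\beta\bb\sum_j\E V_j+(\beta\bb)^2\sum_{j\ne l}\E[\partial_lV_j\,\partial_jV_l].
\end{equation}
We show that one label changes few of the $V_j$ on average, even if it changes many bookings.

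Fix $l$ and all listing labels. Let $\mathcal R$ be the experimental run and $\mathcal R'$ the run with $l$ deleted. By Lemma~\ref{lem:compare}(ii), $S_i'\subseteq S_i$ and $|S_i\setminus S_i'|\le1$ throughout. Let $\mathcal V$ and $\mathcal V'$ be the sets of control listings other than $l$ that are ever a default in the two runs. We claim that
\begin{equation}\label{eq:influence}
\mathcal V\subseteq\mathcal V'\qquad\text{and}\qquad\E|\mathcal V'\setminus\mathcal V|\le1/\ab,
\end{equation}
where the expectation is over the customer labels.

Suppose $j\in\mathcal V$ is the default of $i$ in $\mathcal R$. If $j\in S_i'$, it is also her default in $\mathcal R'$. Otherwise it was booked earlier in $\mathcal R'$, necessarily as a default. This proves the inclusion.

A listing $j\in\mathcal V'\setminus\mathcal V$ is never booked in $\mathcal R$, so at most one such listing is booked in $\mathcal R'$. Each of the others yields a distinct customer $i$ for whom the following event $E_i$ holds: her defaults in the two runs differ, and her default in $\mathcal R'$ is a listing $j$ that is never booked in $\mathcal R'$.

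On $E_i$ we have $d_i=1$, $h_i\notin S_i'$ and $S_i=S_i'\cup\{h_i\}$. Change $d_i$ to $0$. Customer $i$ now books $h_i$ in $\mathcal R$ and $j$ in $\mathcal R'$, leaving the available sets $S_i'$ and $S_i'\setminus\{j\}$. The first of these contains the original $S_{i+1}'$, starting from which $j$ was never booked. By Lemma~\ref{lem:compare}(ii), $j$ is never booked in the modified $\mathcal R$. The two modified runs therefore make the same choices after $i$.

Changing $d_i$ thus maps $E_i$ injectively into the event $E_i'$ that $i$ is the last customer whose choices differ in the two runs. It multiplies probabilities by $\ab/\alpha$. The events $E_i'$ are disjoint, so $\sum_i\Pr(E_i)\le\alpha/\ab$. Since $1+\alpha/\ab=1/\ab$, this proves~\eqref{eq:influence}.

The set $\mathcal V'$ does not depend on $z_l$, and $V_j=\one\{j\in\mathcal V\}$ when $j\ne l$ and $z_j=0$. Applying~\eqref{eq:influence} to both values of $z_l$ and averaging over the other listing labels gives
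\[
\bb\sum_{j\ne l}\E|\partial_lV_j|=\E\sum_{j\ne l}(1-z_j)|\partial_lV_j|\le2/\ab .
\]
So~\eqref{eq:iso} is at most $3\beta\bb m/\ab$. The triangle inequality now gives $\E Z^2\le(1+\sqrt3)^2\beta m/(\ab\bb)\le9m/(\ab\bb)$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Use block markets, with $C=0$ for the first distribution and $C=A+B$ for the second. In both, draw $\Lambda$ uniformly from $\{1,\dots,H\}$. Add late customers who accept nothing and listings that nobody accepts until $n=m=T+A+B+H$. Put the late customers in uniformly random order, and name the listings by an independent uniformly random permutation. The contrasts and part (i) follow from~\eqref{eq:block}.

Fix a design. Condition on its seed, the names of the targets, and the choices of the early customers. This information has the same law under both distributions and is independent of $\Lambda$. It determines which targets have been booked. Given it, the order of the late customers is still uniform. So is the naming of the unbooked non-target listings, because their names have affected nothing so far.

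The late customers do not compete with one another, and their choices do not depend on the assignment. Those who want a target that is still free book it. Exactly $\Lambda+Y$ others book distinct non-target listings, and the rest book nothing. Here $Y=0$ under the first distribution. Under the second, $Y$ is the number of displacements that occurred, which is fixed by the conditioning and is at most $A+B$.

By the uniform order and naming, the conditional law of the late choices depends on the distribution and on $\Lambda$ only through $\Lambda+Y$. The assignment is a function of the seed and the choices. The total variation distance between $\Lambda$ and $\Lambda+Y$ is at most $(A+B)/H$, which proves (ii).

Under either distribution, a valid interval misses the true endpoint with probability at most $\delta$. By (ii), it misses the other endpoint with probability at most $\delta+(A+B)/H$. An interval containing both endpoints contains everything between them. \qed

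\subsection{Proof of Theorem~\ref{thm:mf}}\label{app:mf}

\paragraph{A symmetric form.} Put $r_j=\tau_j\rho_j$, $K_{ij}=P_{ij}/(\epsilon_i\tau_j)$, $v_j=\tau_js_j$ and $u_i=\lambda_i/(1+(Kv)_i)$. The booking rates are $q_{ij}=K_{ij}u_iv_j$, and the steady-state equations become
\begin{equation}\label{eq:steady}
u_i+\sum_jq_{ij}=\lambda_i,\qquad v_j+\sum_iq_{ij}=r_j .
\end{equation}
These are the first-order conditions for minimizing
\[
u^\top Kv+\sum_i(u_i-\lambda_i\log u_i)+\sum_j(v_j-r_j\log v_j).
\]
In the variables $(\log u,\log v)$ this function is coercive and has a positive definite Hessian. So the steady state is unique and depends smoothly on $K\ge0$.

\paragraph{The bounds $L\le\GTE\le T$.} By continuity we may assume $P>0$. Fix a scale $N$ and a horizon $t$, and build a random finite market as follows. Single-use units of type $j$ arrive as a Poisson process of rate $Nr_j$ and expire after independent exponential times of rate $\tau_j$. Customers of type $i$ arrive as a Poisson process of rate $N\lambda_i$. A customer's control utility for a current unit of type $j$ is $\log(P_{ij}/(N\epsilon_i))$, plus an independent standard Gumbel shock for that pair, minus one for her outside option. Her treated utility uses $\tilde P_{ij}$ and the same shocks. Expired and future units are unacceptable. Every realization satisfies Assumption~\ref{ass:mono}, so Theorem~\ref{thm:main}(i) holds after averaging.

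In the experiment and in both global runs, the numbers of current unbooked units by type and label, together with the cumulative bookings, form a density-dependent Markov chain with Lipschitz rates. The drift of the inventory is~\eqref{eq:ode}, with split types in the experiment. By \citet{kurtz1970}, such a chain divided by $N$ converges in probability, uniformly on $[0,t]$, to the solution of its drift equation. Expected bookings divided by $N$ also converge, because bookings are bounded by the Poisson number of customers.

Theorem~1 of \citet{johari2022} states that, for positive propensities, every solution of~\eqref{eq:ode} starting from $0\le s\le\rho$ converges to the steady state. Divide the inequalities by $Nt$, let $N\to\infty$, and then let $t\to\infty$. This gives $L\le\GTE\le T$.

\paragraph{A comparison principle.} Let $(u,v,q)$ solve~\eqref{eq:steady}. Suppose $u',v'>0$ and $q'_{ij}=K_{ij}u_i'v_j'$ satisfy~\eqref{eq:steady} with $\le$ in place of every equality. We claim that $\sum q'_{ij}\le\sum q_{ij}$.

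Let $\mathcal I=\{i:u_i'>u_i\}$, $\mathcal J=\{j:v_j'>v_j\}$ and $e=q'-q$. Then
\[
\sum_{i,j}e_{ij}=\sum_{i\in\mathcal I}\sum_je_{ij}+\sum_{j\in\mathcal J}\sum_ie_{ij}-\sum_{\mathcal I\times\mathcal J}e_{ij}+\sum_{\mathcal I^c\times\mathcal J^c}e_{ij}.
\]
The first two terms are nonpositive by the assumed inequalities. The last two are nonpositive because $e\ge0$ on $\mathcal I\times\mathcal J$ and $e\le0$ on $\mathcal I^c\times\mathcal J^c$. This proves the claim. The same argument works with all inequalities reversed.

\paragraph{The bound for $\tilde P\le\Gamma P$.} Let $\tilde K$ correspond to $\tilde P$, and let $\Delta=\tilde K-K$. Let $u^d$ and $v^z$ be the experimental steady-state vectors for each label, divided by the probability of that label. Put $\bar u=\ab u^0+\alpha u^1$ and $\bar v=\bb v^0+\beta v^1$. Then
\[
u_i^d=\frac{\lambda_i}{1+(K\bar v)_i+d\beta(\Delta v^1)_i},\qquad
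v_j^z=\frac{r_j}{1+(K^\top\bar u)_j+z\alpha(\Delta^\top u^1)_j},
\]
and $\bar Q_{dz}=(u^d)^\top(K+dz\Delta)v^z$. It follows that
\begin{equation}\label{eq:exact}
T=(u^1)^\top\Delta v^1+(u^0-u^1)^\top K(v^0-v^1),\qquad
A=\sum_i\frac{u_i^0(Kv^0)_i\;u_i^1(\Delta v^1)_i}{\lambda_i},
\end{equation}
with a symmetric formula for $B$.

Since $u^0\ge\bar u$ and $v^0\ge\bar v$, the pair $(u^0,v^0)$ satisfies~\eqref{eq:steady} with $\ge$. Hence $\Qc\le\bar Q_{00}$.

Next put $u_i'=\lambda_i/(1+(\tilde K\bar v)_i)$ and $v_j'=r_j/(1+(\tilde K^\top\bar u)_j)$. Then $u'\le u^1\le\bar u$ and $v'\le v^1\le\bar v$, so $(u',v')$ satisfies~\eqref{eq:steady} for $\tilde K$ with $\le$. Hence
\[
\Qt\ge(u')^\top\tilde Kv'\ge\bar Q_{11}-(u^1-u')^\top\tilde Kv^1-(u^1)^\top\tilde K(v^1-v').
\]
We have $u'\le u^0$ and $\tilde Kv^1\le\Gamma Kv^0$. Also $v^0\le\Gamma v^1$, because $\alpha\Delta^\top u^1\le(\Gamma-1)K^\top\bar u$. Therefore
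\[
(u^1-u')^\top\tilde Kv^1=\bb\sum_i\frac{u_i'(\tilde Kv^1)_i\;u_i^1(\Delta v^0)_i}{\lambda_i}\le\Gamma^2\bb A .
\]
By symmetry, the other subtracted term is at most $\Gamma^2\ab B$. Since $\bar Q_{11}-\bar Q_{00}=T-\beta A-\alpha B$, the bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}

\paragraph{First-order formulas.} Let $(u,v,q)$ be the control steady state. Let $p_i=\sum_jq_{ij}/\lambda_i$ be the conversion rates and $o_j=\sum_iq_{ij}/r_j$ the occupancy rates. From~\eqref{eq:exact},
\[
\dot T=\sum_{i,j}q_{ij}\theta_{ij},\qquad
\dot A=\sum_{i,j}q_{ij}\theta_{ij}p_i,\qquad
\dot B=\sum_{i,j}q_{ij}\theta_{ij}o_j .
\]
Let $(\xi,\eta)$ minimize
\[
\mathcal E(\xi,\eta)=\sum_{i,j}q_{ij}(1-\xi_i-\eta_j)^2+\sum_iu_i\xi_i^2+\sum_jv_j\eta_j^2,
\]
and put $c_{ij}=1-\xi_i-\eta_j$. The first-order conditions are $\sum_jq_{ij}c_{ij}=u_i\xi_i$ and $\sum_iq_{ij}c_{ij}=v_j\eta_j$.

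Under global treatment, write $\dot u_i=-u_ix_i$ and $\dot v_j=-v_jy_j$, so that $\dot q_{ij}=q_{ij}(\theta_{ij}-x_i-y_j)$. By~\eqref{eq:steady}, the row sums of $\dot q$ are $u_ix_i$ and its column sums are $v_jy_j$. Hence
\begin{equation}\label{eq:G}
\dot G=\sum_{i,j}\dot q_{ij}c_{ij}+\sum_iu_ix_i\xi_i+\sum_jv_jy_j\eta_j=\sum_{i,j}q_{ij}\theta_{ij}c_{ij}.
\end{equation}
With one type on each side, the first-order conditions give
\begin{equation}\label{eq:onetype}
\xi=\frac{p(1-o)}{1-po},\qquad\eta=\frac{o(1-p)}{1-po},\qquad c=\frac{(1-p)(1-o)}{1-po}.
\end{equation}
Any $q\ge0$ and $u,v>0$ form the steady state of some market: set $K_{ij}=q_{ij}/(u_iv_j)$ and define $\lambda,r$ by~\eqref{eq:steady}. So we may prescribe any $q$ without zero rows or columns, together with any $p_i,o_j\in(0,1)$.

\paragraph{Part (i).} Theorem~\ref{thm:mf} with $\Gamma=1+\varepsilon\max_{i,j}\theta_{ij}$ shows that $\dot G$ lies in the interval. For the converse, take two types on each side. Let
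\[
q_{11}=\delta,\qquad q_{12}=q_{21}=(Q-\delta)/2,\qquad q_{22}=0 .
\]
Let $\theta_{11}=\dot T/\delta$, with all other $\theta_{ij}$ equal to zero. Set $p_1=\dot A/\dot T$, $o_1=\dot B/\dot T$ and $p_2=o_2=s\in(0,1)$. This market has the prescribed values. As $\delta\to0$, the first-order conditions separate into two one-type systems. By~\eqref{eq:G} and~\eqref{eq:onetype},
\[
\dot G\longrightarrow\dot T-\dot A\,\frac{1-s}{1-p_1s}-\dot B\,\frac{1-s}{1-o_1s}.
\]
As $s$ ranges over $(0,1)$, this limit covers the interior of the interval.

\paragraph{Part (ii).} For $\theta\equiv1$, the first-order conditions and~\eqref{eq:G} give $\dot G=\min\mathcal E\ge0$. Direct evaluation gives $\mathcal E(p,0)=\dot T-\dot A$ and $\mathcal E(0,o)=\dot T-\dot B$. Together with part (i), this places $\dot G$ in the interval.

For the converse, take four disconnected one-type markets with $(p,o)\in\{\delta,1-\delta\}^2$ and total booking rate $Q=\dot T$. Their shares of bookings form a $2\times2$ probability table. Prescribing $\dot A$ and $\dot B$ fixes its margins. As $\delta\to0$, the total shares with $p=\delta$ and with $o=\delta$ tend to $x=1-\dot A/\dot T$ and $y=1-\dot B/\dot T$. By~\eqref{eq:onetype}, $c\to1$ in the $(\delta,\delta)$ market and $c\to0$ in the other three. So $\dot G/\dot T$ tends to the share of the $(\delta,\delta)$ market. In a positive table with margins $x$ and $y$, that share can be any number strictly between the Fr\'echet bounds $\max\{0,x+y-1\}$ and $\min\{x,y\}$. Multiplying by $\dot T$ and taking the closure gives the stated interval. \qed

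\end{document}
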